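# Locating Many Human–LLM Boundaries at Once via Superposed Detector Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Change point methods can split a co-authored document into human-written and LLM-written segments at the minimax rate. The existing methods for this task call the underlying detector at least once per sentence. We ask how many calls are needed when sentences from anywhere in the document can be pooled and weighted within a call. Our key observation is that one returned score can carry different binary digits of many boundaries at once. Suppose that a single boundary costs $\Lambda$ calls, where $\Lambda$ is at most about $\log_2\log N$ for $N$ sentences. We prove that $K$ comparably spaced boundaries cost
$$\Lambda+(K-1)\log_2(1+\Lambda/K)+O(K)$$
calls, by giving an algorithm and a matching lower bound over all adaptive procedures. We also prove that the weights are essential. For fixed $K$, splicing arbitrary sets of sentences without reweighting them requires $(1-o(1))K\Lambda$ calls.

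## 1 Introduction

Documents are increasingly written jointly by people and large language models (LLMs), and a reader may want to know who wrote which part. Li, Zhu, Li and Shi [8] treat this as a change point problem. Their weighted algorithm, WCP, scores every sentence with a detector and locates the changes of authorship at the minimax rate. Their generalized algorithm, GCP, scores concatenations of sentences instead. They show that the two agree for additive detectors, and they note that GCP is more expensive because it must score many overlapping segments.

Scoring concatenations could also make segmentation cheaper. The score of a mixed passage measures how much of it each author wrote, so it says a great deal about where the boundary lies. Moreover, the concatenated sentences need not be adjacent. This raises the question studied here: *can one detector call make progress on several boundaries, and how many calls do $K$ boundaries require?*

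We answer it with the following **contributions**:

- We propose a *superposed* algorithm, SCP, in which the boundaries share the binary digits of each returned score. It has the accuracy of WCP and does not need to know $K$ or the two mean scores (Theorem 1).
- We derive a *minimax lower bound* for all adaptive procedures (Theorem 2). For comparably spaced boundaries it matches SCP up to a constant number of calls per boundary. The optimal cost has order $K+\Lambda$, whereas separate searches cost $K\Lambda$.
- We show that *weights are essential* (Theorem 3). For a fixed number of boundaries, splicing with bounded repetition gives no first-order saving over separate searches.

**Literature review.** The closest earlier work is the optimistic search of Kovács et al. [7]. It locates one change with $O(\log N)$ evaluations of the CUSUM statistic, and $K$ comparably spaced changes with $O(K\log N)$ evaluations. Each evaluation amounts to two calls on contiguous passages. Doubly logarithmic costs are known for interpolation search [9, 15] and for adaptive sparse recovery [6, 10], and our baseline is an interpolation search. Packing several unknowns into the digits of one number is a classical device in coin weighing [3] and superposition coding [2, 4]. The new ingredients here are its use for locating jumps in noise, the schedule by which the digits are shared, and the two lower bounds. Appendix A discusses further work.

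## 2 Preliminaries

**Sentence scores and WCP.** We use the model of [8]. A document has sentences $X_1,\dots,X_N$, and a detector $\phi$ gives independent scores $Y_i=\phi(X_i)=\mu_i+\epsilon_i$. The mean $\mu_i$ is $\mu_h$ for a human sentence and $\mu_m$ for an LLM sentence, and $\kappa=|\mu_m-\mu_h|$. The noise $\epsilon_i$ has known variance proxy $\sigma_i^2$.

Put $w_i=\sigma_i^{-2}$, $s_i=w_1+\dots+w_i$ and $W=s_N$. We identify sentence $i$ with the interval $(s_{i-1},s_i]$. Authorship changes after sentences $\tau_1<\dots<\tau_K$, that is, at the points $\theta_j=s_{\tau_j}$. Set $\theta_0=0$ and $\theta_{K+1}=W$.

We call a procedure *accurate* if, with probability at least $1-1/N$,
$$\widehat K=K\quad\text{and}\quad \max_{j}\kappa^2|s_{\widehat\tau_j}-\theta_j|\le C_1\log N, \tag{1}$$
where $C_1$ is a constant. This is the guarantee of WCP in [8, Theorem 2] at failure probability $1/N$.

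**Detector calls.** For the additive detectors of [8, Appendix D], the score of a concatenation is the length-weighted average of its sentence scores. When $\sigma_i^2$ is inversely proportional to sentence length, submitting $c_i$ copies of each sentence therefore reveals
$$\langle c,Y\rangle=\sum_{i=1}^N w_ic_iY_i. \tag{2}$$
We take (2) as the definition of a call, and distinguish three kinds.

- In a *passage call*, $c$ is the indicator of an interval. These are the calls made by GCP.
- In an *$R$-spliced call*, $c\in\{0,1,\dots,R\}^N$.
- In a *weighted call*, $c\in\mathbb R^N$ is arbitrary.

Weighted calls idealize unlimited repetition. Negative coefficients add nothing once the score of the whole document is known, since a constant can be added to $c$. Calls may be adaptive and randomized. The noise belongs to the document, so repeating a call returns the same number.

**Problem setup.** Let $\Delta$ be a known lower bound on all the gaps $\theta_j-\theta_{j-1}$. We seek accurate procedures with the smallest expected number of calls. Throughout,
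$$\lambda=\log N,\qquad D=\kappa^2\Delta,\qquad \Lambda=\log_2\frac{\log D}{\log\lambda},$$
$$\Gamma(K,\Lambda)=\Lambda+(K-1)\log_2\Big(1+\frac\Lambda K\Big).$$
Note that $\Lambda\le\Gamma(K,\Lambda)\le3\Lambda$ for every $K\ge1$. The assumptions are listed in Appendix B.1.

## 3 Methodology: From passage scores to superposed calls

We first bracket the boundaries. We then describe a vanilla search that treats them separately, and a superposed search that treats them together.

**Screening.** Let $b=\Delta/30$ and $\zeta=\sqrt{8\lambda/b}$. Cut the document into blocks of sentences, each of weight between $b$ and $3b$. Obtain the weighted mean of each block by a passage call, and let $\widehat\kappa$ be the range of these means. If $\widehat\kappa\le2\zeta$, report no change.

Otherwise, label each block according to whether its mean is above the midpoint of the range. Let $\widehat K$ be the number of label switches. The $j$th *bracket* $J_j$ is the closed union of the two blocks adjacent to the $j$th switch. Let $\widehat\alpha_j$ and $\widehat\beta_j$ be the means of the blocks immediately to the left and right of $J_j$.

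Finally, let $\widetilde\kappa$ be the largest integer power of two not exceeding $\widehat\kappa/2$. Divide all scores by $\widetilde\kappa$, and multiply all weights and lengths by $\widetilde\kappa^2$. The rest of this section uses these units.

**Vanilla search.** Let $F$ be a continuous, piecewise linear, nondecreasing function. Suppose that it vanishes to the left of a window $[u,v]$ near $\theta_j$ and is constant to the right of it. The call with $c_i=\{F(s_i)-F(s_{i-1})\}/w_i$ gives the following estimate of $F(\theta_j)$:
$$\widehat F=\frac{\sum_i\{F(s_i)-F(s_{i-1})\}Y_i-\widehat\beta_jF(v)}{\widehat\alpha_j-\widehat\beta_j}. \tag{3}$$

For $z\in J_j$ and $\ell\ge\lambda$, let $[u,v]$ be the smallest passage containing $[z-\ell,z+\ell]\cap J_j$, and let $F$ have slope one on $[u,v]$. Then (3) uses a passage call. Define $\mathrm{Zoom}(z,\ell)$ as the point of $J_j$ closest to $u+\widehat F$.

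If $|z-\theta_j|\le\ell$, this point is within $\sqrt{\ell_0\ell}$ of $\theta_j$ with high probability, where $\ell_0=500\lambda$. Each call thus reveals about half of the unknown binary digits of $\theta_j$. Repeating it costs about $\Lambda$ calls per boundary.

**Superposed search.** Replace the ramp $F$ by a staircase with integer steps. Unless $\theta_j$ lies on a riser, the lower digits of $F(\theta_j)$ are zero, so they can be used by another boundary. A boundary with a long window can afford tall steps without adding much noise. We therefore give the high digits to poorly located boundaries and the low digits to well located ones.

Consider a batch of $k$ boundaries, relabelled $1,\dots,k$. Let $g=\lceil6\log_2\lambda\rceil$, and let $H$ be the integer with $6b\le2^{H-1}<12b$. Boundary $j$ starts with the window of length $2^H$ whose left end is $\min J_j-2^{H-1}U_j$. Here the $U_j$ are independent and uniform on $[0,1)$. If $H\le g$, we keep these windows and make no calls. Otherwise we write the current window lengths as $2^{g+h_j}$, starting from $h_j=H-g$, and put $h_0=0$.

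One *round* proceeds as follows. Let $P_j=\lfloor h_j/2\rfloor$ and $d_j=P_j-P_{j-1}$. Cut window $j$ into $2^{d_j}$ equal cells, numbered from zero. Let $F_j$ be constant on each cell except its last fraction $\lambda^{-2}$, over which $F_j$ rises linearly by $2^{P_{j-1}}$. If $d_j=0$, take $F_j=0$. When every $\theta_j$ lies in the flat part of a cell, say cell $n_j$, we have
$$\sum_{j=1}^kF_j(\theta_j)=\sum_{j=1}^k2^{P_{j-1}}n_j,\qquad 0\le n_j<2^{P_j-P_{j-1}}. \tag{4}$$

By linearity, $\sum_j\widehat F_j$ is obtained from a single weighted call. Round it to the nearest integer, read the $n_j$ from its binary expansion, and replace each window by the indicated cell. The window lengths then evolve deterministically:
$$h_j\leftarrow\lceil h_j/2\rceil+\lfloor h_{j-1}/2\rfloor\qquad\text{simultaneously for all }j. \tag{5}$$

**The full procedure.** The complete method checks the result of the superposed search with passage calls and then refines it. We call it **SCP**, for superposed change point search. Put $\widehat\Lambda=\log_2(\log\Delta/\log\lambda)$, $m=\lceil\widehat\Lambda\rceil$ and $\ell_1=16\lambda^8$.

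> **Algorithm 1 (SCP).**
>
> 1. Screen the document and rescale.
> 2. Split the brackets, in order, into $\lceil\widehat K/m\rceil$ batches of size at most $m$. On a batch of size $k$, run $q_k=\lceil\Gamma(k,\widehat\Lambda)+4k\rceil$ rounds.
> 3. For each $j$, let $z$ be the point of $J_j$ closest to the left end of its final window, and do the following.
>    - (a) If $|\mathrm{Zoom}(z,\ell_1)-z|\le\ell_1/2$, set $\ell=\ell_1$. Otherwise set $\ell=6b$.
>    - (b) While $\ell>\ell_0^2$, set $z\leftarrow\mathrm{Zoom}(z,\ell)$ and then $\ell\leftarrow\sqrt{\ell_0\ell}$.
>    - (c) Set $z\leftarrow\mathrm{Zoom}(z,\ell_0^2)$.
>    - (d) Repeat $z\leftarrow\mathrm{Zoom}(z,16\ell_0)$ until an update moves $z$ by at most $8\ell_0$.
>    - (e) Output an index $\widehat\tau_j$ minimizing $|s_i-z|$.
>
> Stop with an arbitrary output if an instruction is undefined or $N^2$ calls have been made.

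The *vanilla* version omits Steps 2 and 3(a). It starts Step 3(b) from any $z\in J_j$ with $\ell=6b$, and uses only passage calls.

## 4 Theory

Our findings for comparably spaced boundaries can be summarized as follows.

- ***Optimal number of calls.*** Theorems 1 and 2 show that the minimax number of weighted calls is $\Gamma(K,\Lambda)+O(K)$.
- ***Role of the weights.*** Theorems 1 and 3 show that, for fixed $K$ and $R$, the minimax number of $R$-spliced calls is $(1+o(1))K\Lambda$ as $\Lambda\to\infty$.

**Upper bound.** The first theorem holds under the signal-to-noise condition $D\ge C_0\log N$, which has the same form as the condition for WCP.

**Theorem 1 (Cost of SCP).** *Under the assumptions in Appendix B.1, SCP is accurate with an absolute constant $C_1$. For $K\ge1$, its expected number of calls is at most*
$$\Gamma(K,\Lambda)+O(W/\Delta).$$
*The vanilla version is also accurate, with at most $K\Lambda+O(W/\Delta)$ calls in expectation.*

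The form of $\Gamma$ comes from (5), which is Pascal's rule up to rounding. After $q$ rounds, the worst located boundary retains a fraction $2^{-q}\sum_{i<K}\binom qi$ of its unknown digits. The search is essentially complete once
$$2^q\ge2^\Lambda\sum_{i=0}^{K-1}\binom qi. \tag{6}$$
The same inequality is the volume bound for identifying one of $2^\Lambda$ objects by yes–no questions when $K-1$ answers may be lies [11]. In this sense each further boundary costs as much as one lie.

**Minimax optimality.** Fix the weights, the two means, $\Delta$ and $K\ge1$. Let $\mathcal P_K$ be the class of models with $\epsilon_i\sim N(0,\sigma_i^2)$ and exactly $K$ changes, with all gaps at least $\Delta$. In the lower bounds, the procedure may know everything except the locations of the changes.

**Theorem 2 (Minimax lower bound).** *Suppose the assumptions in Appendix B.1 hold, $D\ge\log^2N$ and $W\ge3K\Delta$. For every $C_1$ there are constants $c,C>0$ with the following property. If a procedure uses weighted calls and is accurate throughout $\mathcal P_K$, then its number of calls $Q$ satisfies*
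$$\sup_{P\in\mathcal P_K}\mathbb E_PQ\ \ge\ \max\{\Gamma(K,\Lambda)-CK,\ cK\}.$$

When also $W=O(K\Delta)$, Theorems 1 and 2 differ by $O(K)$, and the minimax cost has order $K+\Lambda$. For example, let $K$ be fixed, let $\kappa$ and the $\sigma_i$ be of constant order, and let $\Delta\asymp N$. The minimax cost is then
$$\log_2\log N+(K-2)\log_2\log\log N+O(1).$$
With the same signal strength and $K\asymp\log\log N$ comparably spaced boundaries, a constant number of calls per boundary suffices.

Counting the bits in each answer does not by itself give the second term of $\Gamma$. A procedure may learn the digits of a boundary out of order, or learn only relations between boundaries. The proof therefore tracks, for each boundary, the longest scale to which the calls made so far are insensitive. It shows that these scales obey a form of Pascal's rule over every two consecutive calls.

**Extension to bounded repetition.** SCP uses coefficients of very different sizes. One might hope to imitate them with unweighted splices, since combinations of several answers have unequal coefficients and can cancel noise exactly. The next theorem limits this possibility. Put
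$$\Lambda_R=\log_2\frac{\log D}{\log(RK\log N)}.$$

**Theorem 3 (Lower bound for spliced calls).** *Under the conditions of Theorem 2, suppose that $\Lambda_R\ge1$ and that the procedure uses only $R$-spliced calls. Then, for a constant $C$ depending only on $C_1$,*
$$\sup_{P\in\mathcal P_K}\mathbb E_PQ\ \ge\ K(\Lambda_R-\log_2\Lambda_R-C).$$

Suppose that $W=O(K\Delta)$, $D=N^{\Theta(1)}$ and $\log(RK)\le(\log N)^{o(1)}$. Then $\Lambda_R\sim\Lambda$, so the vanilla search is first-order optimal among all spliced procedures. Theorem 3 also shows that a cost of $O(K)$ is possible only if $RK\log N\ge D^{\Omega(1)}$.

## 5 Numerical illustration

Table 1 compares separate searches with the superposed schedule. The entries are exact evaluations of (6), and they leave out screening, rounding and the final checks. We have not run experiments on text.

**Table 1.** The smallest $q$ satisfying (6), with $K\Lambda$ in parentheses.

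| | $K=1$ | $K=2$ | $K=3$ | $K=4$ |
|---|---|---|---|---|
| $\Lambda=4$ | 4 (4) | 7 (8) | 10 (12) | 13 (16) |
| $\Lambda=8$ | 8 (8) | 12 (16) | 15 (24) | 18 (32) |

For documents of realistic length $\Lambda$ is small, and the omitted terms dominate. The theorems describe the limits of pooled scoring for long documents, and we have not optimized their constants.

## 6 Conclusion

We have determined the number of weighted detector calls needed to segment a co-authored document with comparably spaced boundaries, up to a constant per boundary. The boundaries can share calls, and widely varying weights are what make this possible.

The results count calls rather than tokens. They also rely on additivity, which fails for detectors that use context across sentences. Two questions remain open here: the optimal cost when segment lengths are very unequal, and the cost of unweighted splicing when $K$ is a power of $N$.

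## Appendix A. Additional literature review

**Segmentation of co-authored text.** Work following [8] treats scores that are not sub-Gaussian [13] and the selection of the number of boundaries [14]. Its concern is the quality of the segmentation, whereas ours is the number of scores requested.

**Adaptive measurement.** Bandit formulations of change point search [5] count pointwise evaluations, each with fresh noise. Our calls are closer to adaptive linear measurements. For recovering a $k$-sparse vector in $\mathbb R^n$, the upper bound of [6] is $O(k\log\log(n/k))$, and the lower bounds of [1, 10] give $\Omega(k+\log\log n)$. Theorems 1 and 2 decide between the corresponding product and sum for two-level step signals. We make no claim about sparse recovery itself. Our reduction to orthonormal calls and our use of Gaussian channel capacity follow [10].

## Appendix B. Proofs

### B.1 Assumptions

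(i) The $\epsilon_i$ are independent, and $\mathbb E\exp(u\epsilon_i)\le\exp(u^2\sigma_i^2/2)$ for all real $u$.

(ii) All gaps $\theta_j-\theta_{j-1}$, $1\le j\le K+1$, are at least $\Delta$. Also $D\ge C_0\lambda$, where $C_0=24000$.

(iii) $\kappa^2w_i\le\lambda$ for every $i$.

(iv) $N$ exceeds a sufficiently large constant, which in the lower bounds may depend on $C_1$.

Assumption (iii) says that a single sentence is no longer than the target resolution. It gives $D\le N\lambda$, and hence $\Lambda\le\log_2\lambda$. It also gives $w_i\le b$, so the screening blocks exist.

### B.2 Proof of Theorem 1

We first analyze the schedule.

**Lemma 4.** *Start (5) from $h_0=0$ and $h_1=\dots=h_k=H-g>0$. Then $0\le h_1\le\dots\le h_k$ after every round, and $h_k\le H2^{-\widehat\Lambda}+k$ after $q_k$ rounds.*

*Proof.* If the $h_j$ are ordered, the new $h_j$ lies between the old $h_{j-1}$ and the old $h_j$. So the order is preserved. The new value is also at most $(h_j+h_{j-1}+1)/2$. By induction and Pascal's rule, after $q$ rounds
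$$h_j\le H2^{-q}\sum_{i<j}\binom qi+j.$$

For $q=q_k$ we have $1\le q/k\le5(1+\widehat\Lambda/k)$. Since $5e<16$,
$$\sum_{i<k}\binom qi\le\Big(\frac qk\Big)^{k-1}\Big(1+\frac kq\Big)^q\le(5e)^k\Big(1+\frac{\widehat\Lambda}k\Big)^{k-1}\le2^{q-\widehat\Lambda}.\qquad\square$$

*Proof of Theorem 1.* Let $\mathcal A$ be the event that, for every interval $I$ of sentences,
$$\Big|\sum_{i\in I}w_i\epsilon_i\Big|\le\Big(8\lambda\sum_{i\in I}w_i\Big)^{1/2}.$$
By (i) and a union bound, $\mathbb P(\mathcal A^c)\le2N^{-2}$. The event $\mathcal A^c$ therefore contributes at most 2 to the expected number of calls. We work on $\mathcal A$, which is unaffected by rescaling.

**Step 1: screening.** Each block mean is within $\zeta$ of its expectation, and $\zeta\le\kappa/10$ by (ii). If $K=0$, the algorithm reports no change.

Suppose $K\ge1$, and call a block *pure* if it has one author. Both authors have pure blocks. Hence $\widehat\kappa\in[0.8\kappa,1.2\kappa]$, and every pure block is labelled correctly. Each change lies either between two pure blocks of opposite labels, or in a mixed block flanked by such blocks. It follows that $\widehat K=K$ and $\theta_j\in J_j$, and that $J_j$ is one of at most two deterministic intervals.

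Let $\alpha_j$ and $\beta_j$ be the true means to the left and right of $\theta_j$. Consider the two nearest pure blocks on each side of $\theta_j$, and let $\eta_j$ be the largest absolute error among these four block means. Then
$$\max\{|\widehat\alpha_j-\alpha_j|,|\widehat\beta_j-\beta_j|\}\le\eta_j\le\zeta.$$
Unconditionally, $\mathbb E\eta_j\le2/\sqrt b$.

Since $\widetilde\kappa\in(0.2\kappa,0.6\kappa]$, it takes one of at most two deterministic values. From now on we use the rescaled units. In these units,
$$|\widehat\alpha_j-\widehat\beta_j|\ge1,\qquad\kappa\le5,\qquad w_i\le\lambda,\qquad D/25\le\Delta\le D.$$
In particular $0<\widehat\Lambda\le\Lambda$.

**Step 2: the error of one call.** Every window used for boundary $j$ lies within $24b$ of $\theta_j$. It therefore meets only the two segments adjacent to $\theta_j$. Write $\epsilon(F)=\sum_i\{F(s_i)-F(s_{i-1})\}\epsilon_i$. From (3),
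$$(\widehat\alpha_j-\widehat\beta_j)\{\widehat F-F(\theta_j)\}=(\alpha_j-\widehat\alpha_j)F(\theta_j)+(\beta_j-\widehat\beta_j)\{F(v)-F(\theta_j)\}+\epsilon(F).$$
Consequently
$$|\widehat F-F(\theta_j)|\le\eta_jF(v)+|\epsilon(F)|. \tag{7}$$
For deterministic $F$, the Cauchy–Schwarz inequality gives
$$F(v)^2\le(v-u)\int(F')^2,\qquad\mathbb E\,\epsilon(F)^2\le\sum_i\frac{\{F(s_i)-F(s_{i-1})\}^2}{w_i}\le\int(F')^2. \tag{8}$$

For $\mathrm{Zoom}(z,\ell)$ we have $v-u\le\min(6b,4\ell)$. On $\mathcal A$, the right side of (7) is then at most $(\sqrt6+1)\sqrt{32\lambda\ell}$. Let $\pi_{z,\ell}$ be the point of $[z-\ell,z+\ell]$ closest to $\theta_j$. This point lies in $J_j$ and differs from $u+F(\theta_j)$ by at most $\lambda$. Therefore, simultaneously for all $z\in J_j$ and $\ell\ge\lambda$,
$$|\mathrm{Zoom}(z,\ell)-\pi_{z,\ell}|\le\sqrt{\ell_0\ell}. \tag{9}$$
For $\ell\ge16\ell_0$ the right side is at most $\ell/4$, and so
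$$|z-\theta_j|\le\ell/4\ \Longrightarrow\ |\mathrm{Zoom}(z,\ell)-z|\le\ell/2\ \Longrightarrow\ \pi_{z,\ell}=\theta_j. \tag{10}$$

**Step 3: the superposed rounds.** Say that a batch *succeeds* if each of its final windows contains its boundary. This is automatic when $H\le g$, so assume $H>g$.

Define the *ideal* staircase of boundary $j$ in a given round as the one that would be used if all earlier rounds had been decoded correctly. The schedule (5) does not depend on the answers. Hence, for each of the at most four values of $(\widetilde\kappa,J_j)$, the ideal staircase depends only on $\theta_j$ and $U_j$. In particular, it is independent of the noise.

If $d_j\ge1$, this staircase has $2^{d_j}$ risers of height $2^{P_{j-1}}$ and width $\lambda^{-2}2^{g+h_j-d_j}$. Thus
$$\int(F_j')^2=\lambda^2\,2^{2P_j-h_j-g}\le\lambda^{-4}.$$
By (8) and Chebyshev's inequality, $\mathbb P(|\epsilon(F_j)|>1/\lambda)\le\lambda^{-2}$. The cell length divides $2^{H-1}$, so the position of $\theta_j$ within its cell is uniform. It lies on a riser with probability $\lambda^{-2}$.

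We have $k\le m\le\log_2\lambda+1$ and $q_k\le8m$. A union bound over boundaries, rounds and the four values excludes all these bad events, except with probability at most $64m^2\lambda^{-2}\le1/\lambda$.

On $\mathcal A$, (8) also gives $\eta_jF_j(v)\le\zeta\sqrt{24b}\,\lambda^{-2}\le14\lambda^{-3/2}$. If no bad event occurs, (7) shows that a round with ideal staircases has total error at most
$$k(14\lambda^{-3/2}+\lambda^{-1})<1/2.$$
By (4) it is decoded correctly, so the next round again uses ideal staircases. Hence the probability that $\mathcal A$ holds and a given batch fails is at most $1/\lambda$.

Since $2^H<\Delta$, we have $H2^{-\widehat\Lambda}\le\log_2\lambda$. By Lemma 4, the final windows have length at most $2^{g+k}\lambda\le4\lambda^8=\ell_1/4$. This bound also holds when $H\le g$.

If $K\le m$, the rounds use at most $\Gamma(K,\Lambda)+4K+1$ calls. If $K>m$, they use at most $(2K/m)\,8m=16K$ calls.

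**Step 4: accuracy.** By (10), $|z-\theta_j|\le\ell$ after Step 3(a) of the algorithm, whether or not the batch succeeded. By (9), this inequality is preserved in Step 3(b).

In Step 3(d), an update changes the distance to $\theta_j$ from $\rho$ to at most $(\rho-16\ell_0)_++4\ell_0$. By (10), the loop stops within $\rho/(12\ell_0)+3$ calls when started at distance $\rho$. When it stops, (9) and (10) give $|z-\theta_j|\le4\ell_0$. Hence $|s_{\widehat\tau_j}-\theta_j|\le8\ell_0$, which proves (1) on $\mathcal A$.

**Step 5: the remaining calls.** Screening uses at most $30W/\Delta$ calls. Each iteration of Step 3(b) halves $\log(\ell/\ell_0)$. That step therefore takes at most 3 calls from $\ell=\ell_1$, and at most $\Lambda+1$ calls from $\ell=6b$. By (10), the second case arises only if the batch failed. Its expected cost per boundary is at most $(\Lambda+1)/\lambda\le1$.

The window in Step 3(c) contains $\theta_j$ and has length at most $L=\min(6b,4\ell_0^2)$. Let $M_j^-$ and $M_j^+$ be the maxima of $|\sum w_i\epsilon_i|$ over passages of weight at most $L$ that end and begin at $\theta_j$, respectively. By (7), the error after Step 3(c) is at most $\eta_jL+M_j^-+M_j^+$. For each of the two values of $\widetilde\kappa$, Doob's $L^2$ inequality bounds the expectation of this quantity by
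$$2L/\sqrt b+4\sqrt L\le18\ell_0.$$
Step 3(d) therefore uses $O(1)$ calls per boundary in expectation.

Adding these costs and using $K\le W/\Delta$ proves the bound for SCP. For the vanilla version, Step 3(b) costs at most $\Lambda+1$ calls per boundary and the other estimates are unchanged. $\square$

### B.3 Proof of Theorem 2

Constants in this section and in Appendix C may depend on $C_1$.

**A finite family of models.** After an affine change of the scores, assume that $\mu_i\in\{0,1\}$. Then $\Delta=D$ and $w_i\le\lambda$. Put
$$r=(2C_1+1)\lambda,\qquad H_0=\lfloor\log_2(D/r)\rfloor,\qquad n=2^{H_0}.$$
Since $D\ge\lambda^2$, we have $H_0\ge\frac13\log_2D$.

In each range $[(2j-1)D,2jD]$, $1\le j\le K$, choose $n$ sentence boundaries whose consecutive gaps lie in $(2C_1\lambda,r]$. Write $[n]=\{1,\dots,n\}$. For $x\in[n]^K$, let $\mu^x$ start at level 0 and have its $j$th change at the $x_j$th chosen point of range $j$. These models belong to $\mathcal P_K$. With the norm induced by (2),
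$$\|\mu^x-\mu^{x'}\|^2=\sum_iw_i|\mu_i^x-\mu_i^{x'}|\le r\sum_j|x_j-x_j'|. \tag{11}$$

Draw $x$ uniformly. Rounding the output of an accurate procedure to the chosen points gives an estimate $\widehat x$ with $\mathbb P(\widehat x=x)\ge1-1/N$. Suppose that, for some $1\le q\le N$, every procedure with $q$ calls of the permitted kind has $\mathbb P(\widehat x=x)\le2/q$. Truncating the accurate procedure after $q$ calls then shows that
$$\mathbb EQ\ge q(1-1/N-2/q)\ge q-3. \tag{12}$$

To study procedures with $q$ calls, we condition on the random seed. We discard calls in the span of earlier ones, and pad with single-sentence calls until there are exactly $q$ linearly independent calls. Gram–Schmidt orthogonalization gives orthonormal vectors $f_1,\dots,f_q$ and equivalent answers
$$y_t=\langle f_t,\mu^x\rangle+\xi_t.$$
Here $f_t$ is a function of $y_{1:t-1}$. By rotational invariance, the $\xi_t$ are independent standard normal variables given $x$. With $\varphi$ the standard normal density, $y_{1:t}$ has density
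$$p_x(y_{1:t})=\prod_{s\le t}\varphi(y_s-\langle f_s,\mu^x\rangle).$$
Let $\mathcal G=\{\sum_{t\le q}\xi_t^2\le4q\}$. Chebyshev's inequality gives $\mathbb P(\mathcal G^c)\le1/q$.

**Flat intervals.** For an interval $I\subset[n]$, let $T_j(I)$ be the set of sentences between its first and last chosen points in range $j$. Call $I$ *flat* for coordinate $j$ at time $t$ if
$$|I|\sum_{s\le t}\|f_s\mathbf 1_{T_j(I)}\|^2\le\frac1{rK^2q}.$$
Singletons are flat. Partition $[n]$ greedily from the left into maximal flat intervals, and call this partition $\Pi_{t,j}$. It is a function of $y_{1:t-1}$. Let $L_j(t)$ be the size of its member containing $x_j$, so that $L_j(0)=n$.

Each member of $\Pi_{t,j}$ except the last ceases to be flat when extended by one point. The extended intervals have size at most $2|I|$ and have disjoint sets of sentences. Since $\sum_{s\le t}\|f_s\|^2\le q$,
$$\sum_{I\in\Pi_{t,j}}\frac1{|I|}\le1+2rK^2q^2\le M:=3rK^2q^2. \tag{13}$$

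The next lemma limits what one further call can reveal about any group of boundaries.

**Lemma 5.** *Let $0\le t<q$ and $\emptyset\ne S\subset[K]$. Let $\nu\ge0$ be a function on $[n]^S$ with total mass at most one, which may depend on $y_{1:t+1}$. Then*
$$\mathbb E\bigg[\mathbf 1_{\mathcal G}\,\nu(x_S)\,\frac{\prod_{j\in S}L_j(t)}{\max_{j\in S}L_j(t)^{1/2}}\bigg]\le2e^3\sqrt{Kr}.$$

*Proof.* Fix $y_{1:t}$. Partition $[n]^K$ into boxes $B$, each with a side from $\Pi_{t,j}$ for $j\in S$ and a singleton side for $j\notin S$. Let $L_B$ be the size of the longest side of $B$, and let $\bar p_B$ be the average of $p_x(y_{1:t})$ over $x\in B$.

For $x,x'\in B$, flatness and the Cauchy–Schwarz inequality give
$$\sum_{s\le t}\langle f_s,\mu^x-\mu^{x'}\rangle^2\le K\sum_{j\in S}\frac{r}{rK^2q}\le\frac1q.$$
Suppose the first $t$ residuals under $x$ have squared sum at most $4q$, as they do on $\mathcal G$. Then $\log(p_x/p_{x'})\le2+1/(2q)\le3$ for all $x'\in B$. Hence $p_x(y_{1:t})\le e^3\bar p_B$.

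By (11), the values $\langle f_{t+1},\mu^x\rangle$ for $x\in B$ lie in an interval of length $\sqrt{KrL_B}$. The map $x\mapsto x_S$ is injective on $B$, so $\sum_{x\in B}\nu(x_S)\le1$ for every value $y$ of $y_{t+1}$. Therefore
$$\int\sum_{x\in B}\nu(x_S)\,\varphi(y-\langle f_{t+1},\mu^x\rangle)\,dy\le\int\max_{x\in B}\varphi(y-\langle f_{t+1},\mu^x\rangle)\,dy\le2\sqrt{KrL_B}.$$
The expectation in the lemma is thus at most
$$n^{-K}\int\sum_Be^3\bar p_B\,\frac{|B|}{\sqrt{L_B}}\,2\sqrt{KrL_B}\;dy_{1:t}=2e^3\sqrt{Kr}.\qquad\square$$

*Proof of Theorem 2.* **Step 1: Pascal's rule for the flat scales.** Let $q=2p-1$. Apply Lemma 5 for every nonempty $S$ and for $t=0,2,\dots,2p-2$, with the following choices of $\nu$.

- For $t<2p-2$, take $\nu(x_S)=\prod_{j\in S}\{ML_j(t+2)^2\}^{-1}$. This function is determined by $y_{1:t+1}$, and its mass is at most one by (13).
- For $t=2p-2$, take the point mass at $\widehat x_S$, and define $L_j(2p)=1$.

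Write $m_j(t)=\log_2L_j(t)$ and
$$a=K\log_2M+\log_2\big(2e^3\sqrt{Kr}\,2^Kq^2\big).$$
Use Markov's inequality and a union bound over the at most $q2^K$ pairs $(t,S)$. Outside an event of probability $2/q$, the equality $\widehat x=x$ implies that, for all these pairs,
$$2\sum_{j\in S}m_j(t+2)\ge\sum_{j\in S}m_j(t)-\frac12\max_{j\in S}m_j(t)-a. \tag{14}$$

Let $\Phi_k(u)$ be the sum of the $k$ smallest numbers among $m_1(2u),\dots,m_K(2u)$, with $\Phi_0=0$. Apply (14) with $t=2u$ and a set $S$ attaining $\Phi_k(u+1)$. The sum on the right is at least $\Phi_k(u)$. With its largest term removed, it is at least $\Phi_{k-1}(u)$. Hence
$$\Phi_k(u+1)\ge\tfrac14\{\Phi_k(u)+\Phi_{k-1}(u)\}-a/2.$$

Since $\Phi_k(0)=kH_0$, induction gives $\Phi_k(u)\ge H_04^{-u}\sum_{i<k}\binom ui-a$. On the other hand, $\Phi_K(p)=0$. We conclude that
$$H_04^{-p}\binom p{K-1}>a\quad\Longrightarrow\quad\mathbb P(\widehat x=x)\le2/q. \tag{15}$$

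**Step 2: the bound $\Gamma-O(K)$.** Let $C_2\ge4$ be a constant, and write $\Gamma=\Gamma(K,\Lambda)$. If $\Lambda<4C_2K$, then $\Gamma\le12C_2K$ and there is nothing to prove.

Otherwise take $p=\lfloor(\Gamma-C_2K)/2\rfloor$. Then $p\ge\Lambda/4\ge K$, and so
$$\binom p{K-1}\ge(p/K)^{K-1}\ge8^{-K}(1+\Lambda/K)^{K-1}.$$
It follows that
$$H_04^{-p}\binom p{K-1}\ge H_02^{-\Lambda}2^{(C_2-3)K}\ge\tfrac13\,2^{(C_2-3)K}\log_2\lambda.$$

Here $K$ and $q$ are at most $3\log_2\lambda$. Thus $a\le C_3K\log_2\lambda$, with $C_3$ independent of $C_2$. For large $C_2$ the condition in (15) holds, and (12) gives $\mathbb EQ\ge\Gamma-C_2K-6$.

**Step 3: the bound $cK$.** Truncate the procedure after $q=\lfloor4\mathbb EQ\rfloor$ calls, where we may assume $q\le K$. It still recovers $x$ with probability at least $1/2$ for some value of the seed. Fano's inequality gives
$$I(x;y_{1:q})\ge\tfrac12K\log n-\log2\ge\tfrac18K\log D.$$
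In particular $q\ge1$.

Fix $x^0\in[n]^K$ and centre each answer by subtracting $\langle f_t,\mu^{x^0}\rangle$. By Bessel's inequality and (11), the second moments of the centred answers sum to at most $q+KD$. The Gaussian maximum entropy bound then gives
$$I(x;y_{1:q})\le\frac q2\log(1+KD/q).$$
The right side increases with $q$. It is less than $\frac18K\log D$ at $q=c'K$, for a small absolute constant $c'>0$. Hence $\mathbb EQ\ge c'K/4$. $\square$

## Appendix C. Extension to bounded repetition

We keep the family $\mu^x$, the reduction to $q$ independent calls and the event $\mathcal G$ from Appendix B.3. Now $y$ denotes the vector of original answers, before orthogonalization.

Let $\mathsf C$ be the $q\times N$ integer matrix whose rows are the calls $c_1,\dots,c_q$. Put
$$A=\mathsf C\,\mathrm{diag}(w),\qquad\Sigma=\mathsf C\,\mathrm{diag}(w)\,\mathsf C^\top,$$
so that $y=AY$. Row $t$ of $A$ is a function of $y_{1:t-1}$. For integers $0\le d\le H_0$, define
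$$\mathcal K_d=\Big\{v:\max_i|v_i|\le1,\ \sum_iw_i|v_i|\le Kr2^d\Big\}+\{v:\|v\|\le2\sqrt q\},$$
$$V_d=\frac{\mathrm{vol}(A\mathcal K_d)}{\sqrt{\det\Sigma}}.$$
The first lemma shows that recovering $x$ forces $V_d$ to be large. The second bounds $V_d$ from above using integrality.

**Lemma 6.** $\ \mathbb E\big[\mathbf 1\{\widehat x=x\}\,\mathbf 1_{\mathcal G}\,2^{Kd}/V_d\big]\le q!$.

*Proof.* Given $x$ and the past, $y_t$ is normal. Its standard deviation is the distance from $c_t$ to the span of the earlier calls. The product of these distances is $\sqrt{\det\Sigma}$, so the density of $y$ under any $x$ is at most $(\det\Sigma)^{-1/2}$.

Partition $[n]^K$ into $n^K2^{-Kd}$ cubes of side $2^d$. Fix a cube and a point $x^0$ in it. For $x$ in this cube, (11) shows that $y\in A(\mu^{x^0}+\mathcal K_d)$ on $\mathcal G$. For each $y$, at most one $x$ equals $\widehat x(y)$. It therefore suffices to prove that
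$$\int\frac{\mathbf 1\{y\in A(\mu^{x^0}+\mathcal K_d)\}}{\mathrm{vol}(A\mathcal K_d)}\,dy\le q!. \tag{16}$$

Let $A_t$ consist of the first $t$ rows of $A$. Let $l_t$ be the length of the longest chord of $A_t\mathcal K_d$ parallel to the last coordinate axis. Chord length is a nonnegative concave function on the projection $A_{t-1}\mathcal K_d$. Comparison with a cone gives
$$\mathrm{vol}(A_t\mathcal K_d)\ge l_t\,\mathrm{vol}(A_{t-1}\mathcal K_d)/t.$$
Thus $\mathrm{vol}(A\mathcal K_d)\ge l_1\cdots l_q/q!$.

The number $l_t$ depends only on $y_{1:t-1}$. Given these answers, the indicator in (16) confines $y_t$ to an interval of length at most $l_t$. Integrating over $y_q,\dots,y_1$ in that order proves (16). $\square$

**Lemma 7.** *Let $\gamma_i=4^{b_i}$, $1\le i\le q$, be the eigenvalues of $\Sigma$, and let $\psi(b,d)=\max\{0,\min(b,d-b)\}$. Then*
$$\log_2V_d\le\sum_{i=1}^q\psi(b_i,d)+q\log_2(18R^2Krq^{3/2}).$$

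*Proof.* For vectors $u_i\in\mathbb R^q$, the zonotope $\sum_i[-u_i,u_i]$ has volume $2^q\sum_{|J|=q}|\det(u_i)_{i\in J}|$ [12]. Apply this to $\mathcal Z=A[-1,1]^N$. The minors of $\mathsf C$ are integers, so the Cauchy–Binet formula gives
$$\mathrm{vol}\,\mathcal Z=2^q\sum_J|\det\mathsf C_J|\prod_{i\in J}w_i\le2^q\sum_J(\det\mathsf C_J)^2\prod_{i\in J}w_i=2^q\det\Sigma.$$

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^q$, and let $\mathcal E=(R\sqrt q)^{-1}\Sigma\mathbb B$. We have $\Sigma u=A\mathsf C^\top u$, and the entries of $\mathsf C^\top u$ are at most $R\sqrt q$ in absolute value for $u\in\mathbb B$. Hence $\mathcal E\subset\mathcal Z$. Since $\mathbb B$ contains a cube of side $2/\sqrt q$, we also have $\mathrm{vol}\,\mathcal E\ge\{2/(Rq)\}^q\det\Sigma$.

Take a maximal family of disjoint translates of $\mathcal E/2$ with centres in $\mathcal Z$. The translates of $\mathcal E$ with the same centres cover $\mathcal Z$. Their number is at most
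$$\mathrm{vol}(\tfrac32\mathcal Z)/\mathrm{vol}(\tfrac12\mathcal E)\le(3Rq)^q.$$

The map $A$ sends the first summand of $\mathcal K_d$ into $\mathcal Z\cap\varrho\mathbb B$, where $\varrho=\sqrt qRKr2^d$. It sends the second summand onto $2\sqrt q\,\Sigma^{1/2}\mathbb B$. The intersection of $\varrho\mathbb B$ with a translate of $\mathcal E$ has width at most $2\min(\gamma_i,\varrho)$ along the $i$th eigenvector of $\Sigma$. Therefore
$$\mathrm{vol}(A\mathcal K_d)\le(3Rq)^q\prod_{i=1}^q\big\{2\min(\gamma_i,\varrho)+4\sqrt{q\gamma_i}\big\}.$$
After division by $\sqrt{\gamma_i}$, the $i$th factor is at most $6\sqrt qRKr\,2^{\psi(b_i,d)}$. $\square$

*Proof of Theorem 3.* Let $q=\lfloor K(\Lambda_R-\log_2\Lambda_R-C_4)\rfloor$ for a large constant $C_4$. We may assume $q\ge1$. Also $q\le K\log_2\lambda\le Kn\le N$.

Combine Lemmas 6 and 7 with Markov's inequality and a union bound over the $H_0+1=O(\lambda)$ values of $d$. Outside an event of probability $2/q$, the equality $\widehat x=x$ implies
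$$Kd\le\sum_{i=1}^q\psi(b_i,d)+qa'\qquad\text{for all integers }0\le d\le H_0.$$
Here $a'=C_5\log_2(RK\lambda)$, and $C_5\ge1$ does not depend on $C_4$. Since $\psi$ is nondecreasing in $d$, the inequality extends to real $d\in[0,H_0]$ with $K(d-1)$ on the left.

For $b\le0$ we have $\psi(b,\cdot)=0$. For $b>0$,
$$\int_0^\infty\frac{\psi(b,u)}{u^2}\,du=\int_b^{2b}\frac{u-b}{u^2}\,du+\int_{2b}^\infty\frac b{u^2}\,du=\log2.$$

Let $h=a'\Lambda_R\ge1$. Then $H_0/h\ge2^{\Lambda_R}/(3C_5\Lambda_R)$, which exceeds one when $C_4$ is large, because $q\ge1$. Divide the extended inequality by $d^2$ and integrate over $[h,H_0]$. Since $q\le K\Lambda_R$, we obtain
$$K\log(H_0/h)\le q\log2+(K+qa')/h\le q\log2+2K.$$

This forces $q\ge K\{\Lambda_R-\log_2\Lambda_R-\log_2(3C_5)-3\}$, which is false for large $C_4$. Hence $\mathbb P(\widehat x=x)\le2/q$, and (12) completes the proof. $\square$
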